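# Deterministic Exploration without Pooling for Multi-Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multi-Armed Bandit (MAB) problem, a player chooses $T$ times among $N$ arms with unknown reward distributions. Under Deterministic Sequencing of Exploration and Exploitation (DSEE), the player explores on a fixed schedule and otherwise follows the largest sample mean. We ask whether the known weaknesses of this approach come from the schedule or from pooling the observations of an arm into one average. They come from pooling. We let each exploration sample start a separate average and remain greedy over all the averages. The resulting policy has logarithmic regret whenever the means are finite and the schedule has a large enough constant. The constant it needs is exactly the smallest possible, for every noise class closed under conditioning. For bounded rewards with gap $\Delta$, this constant is of order $1/\Delta$ instead of $1/\Delta^2$. For rewards in an unknown interval of length $B$, the regret is at most $B(\sqrt{NT}+2N)$, whereas pooling forces order $T^{2/3}$. With $m$ exploration rounds, $1\ll m\ll\sqrt{T/N}$, the policy attains the optimal tradeoff between distribution-dependent and worst-case regret under an unknown scale. This holds with the exact leading constant, simultaneously for all moment orders $p\in(1,\infty]$.

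## I. Introduction

### A. Multi-Armed Bandit and Deterministic Exploration

In the classic MAB, each of $N$ arms produces i.i.d. rewards from an unknown distribution. A policy is judged by its regret, the expected shortfall relative to always playing a best arm. For bounded rewards, the optimal regret is logarithmic in $T$ on a fixed instance [2], [3] and of order $\sqrt{NT}$ in the worst case [4].

Vakili, Liu, and Zhao [1] introduced DSEE. The arms are played in turn during a predetermined exploration sequence, and every other slot goes to the arm with the largest sample mean. They identified the smallest sufficient cardinality of the exploration sequence as the central design question.

For light-tailed rewards whose gap exceeds $\Delta$, they obtained logarithmic regret with $w\log T$ exploration slots per arm, where $w$ is of order $\Delta^{-2}$. For heavy-tailed rewards, their bounds for the sample mean are polynomial in $T$, and they recover logarithmic regret through a tuned truncation. Scheduled exploration also has a familiar worst-case weakness, a regret of order $T^{2/3}$ [4].

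### B. Exploration without Pooling

Two choices of data for the sample mean appear in [1]: all observations of the arm, or its exploration observations alone. Both put the exploration samples of an arm into a single average. *Should these samples be averaged together at all?*

We study the policy that keeps them apart. Each exploration slot opens a new *account* for the arm played. Each exploitation slot plays the account with the largest sample mean, and the reward is entered in that account only. We call this policy *split DSEE*. Its only parameter is the schedule, and its actions do not change when the rewards are shifted or positively rescaled. Writing $q=p/(p-1)$, we prove the following.

1. Finite means suffice for logarithmic regret if $w$ is large enough. Without any knowledge of the distributions, the regret can be made arbitrarily close to logarithmic (Theorem 1).
2. For each noise class closed under conditioning, we determine the exact threshold $w^*$ for logarithmic regret, and split DSEE attains it (Theorem 2). Under a $p$th moment bound $\sigma^p$, we have $w^*\sim(\sigma/\Delta)^q$ for every $p>1$.
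3. The worst-case regret is at most $B(\sqrt{NT}+2N)$ for an unknown range $B$. It also has the optimal order for nonnegative rewards with a $p$th moment of unknown size (Theorem 3 and its corollaries).
4. Consider all policies that do as well as $m$ exploration rounds on one noiseless instance. Their smallest normalized worst-case regret is $(1+o(1))\,T(eqm)^{-1/q}$ when $1\ll m\ll\sqrt{T/N}$. Split DSEE attains this value without knowing $p$ (Theorem 4).

The reason is simplest for rewards in $[0,1]$. One average of $m$ samples has an error of order $m^{-1/2}$. Among $m$ separate running averages, however, one is likely never to fall more than order $1/m$ below the true mean. That account sets a standard which every exploited account must meet. A lucky account of a bad arm does attract further plays, but only while its realized rewards continue to meet the standard.

### C. Variations

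The analysis also covers random exploration. With separate accounts, $\epsilon$-greedy has regret $O(\sqrt{NT})$, and the guarantee survives when the competing arms are adversarial (Theorem 5). We also prove that the weaknesses listed in Sec. I-A are real for both pooled rules (Theorem 6).

### D. Related Work

With a known moment bound, logarithmic regret under heavy tails was obtained in [5], and the optimal constant in [6]. Ashutosh et al. [7] obtained nearly logarithmic regret without such a bound by using robust estimators.

The closest results concern an unknown scale. Hadiji and Stoltz [8] found a tradeoff between distribution-dependent and worst-case regret for an unknown range, and matched its order in $T$ with exponential weights. The order $\sqrt{NT}$ for bounded rewards of unknown scale is also known [9]. Genalti and Metelli [10] studied the tradeoff for $p\in(1,2]$, using an explore-then-commit policy with a robust estimator and bounds that carry polylogarithmic factors. Do and Nguyen [11] studied adaptation to unknown moments with a trimmed-mean index.

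Our lower bounds for general policies hide a rare large reward, as in [8], and that device is not new. To our knowledge, the exact constants in Theorems 2 and 4 are new, as is their attainment for all $p$ by a single rule.

The policy has two kinds of precedent. Bayati et al. [12] and Jedor et al. [13] analyzed the greedy policy with many arms through the event that the running mean of some good arm never falls below a level. We borrow this idea and use the exploration sequence to create the many arms.

Indices given by the best of several subsample means were proposed in [14] and [15]. Those analyses need a subsample mean to be optimistic with probability bounded below, as it is for symmetric or Bernoulli rewards. We avoid that condition by entering each reward in the account that caused the play. Greedy play on separate subhistories also appears in incentivized exploration [16].

## II. Problem Formulation

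Arm $n\in\{1,\dots,N\}$, with $N\ge2$, yields i.i.d. rewards distributed as $X_n$ with finite mean $\theta_n$. Let $\mathcal F$ denote the set of distributions. In the upper bounds, we label the arms so that $\theta_1$ is largest. Put $\Delta_n=\theta_1-\theta_n$, and let $\Delta_{\min}$ be the smallest positive gap. If arm $a_t$ is played at time $t$ and yields $X(t)$, the regret is

$$R_T(\mathcal F)=T\theta_1-\mathbb E\sum_{t=1}^T X(t)=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

Throughout, $p\in(1,\infty]$ and $1/p+1/q=1$. We write $\|\cdot\|_p$ for the $L^p$ norm and set $\sigma_p=\max_n\|X_n-\theta_n\|_p$. The positive and negative parts of $x$ are $x^+$ and $x^-$.

A *schedule* is a nondecreasing sequence of positive integers $g(t)$. Let $\mathcal A(t)$ be the set of exploration slots up to time $t$. Slot $t$ is an exploration slot if and only if $|\mathcal A(t-1)|<Ng(t)$, and these slots visit the arms cyclically. Thus each arm is explored at most $g(T)$ times by time $T$. At an exploitation slot $t$, each arm has been explored exactly $g(t)$ times. A constant schedule $g\equiv m$ gives one initial block of exploration.

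## III. The Split DSEE Approach

### A. The General Structure

An account consists of an arm, a count, and a sum of rewards. The policy is given in Fig. 1.

> **Split DSEE**
>
> At time $t$:
>
> 1. If $t$ is an exploration slot, play the next arm in cyclic order. Open a new account for this arm, containing only the reward just observed.
> 2. Otherwise, select the account with the largest sample mean, breaking ties in favor of the oldest. Play its arm and enter the reward in this account only.
>
> *Fig. 1. DSEE with separate accounts.*

For the analysis, give each account its own independent stream of i.i.d. rewards, read one entry at a time. This does not change the law of the process. The unread entries are independent of the history.

We need two classical facts about a single stream $Z_1,Z_2,\dots$ with mean $\theta$ and running means $\bar Z_k$. Say that the stream *survives at level $c$* if $\bar Z_k>c$ for all $k\ge1$. The first fact is the maximal ergodic lemma, which we include with Garsia's proof [17].

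**Lemma 1.** *Let $y>0$ and $c=\theta-y$. Let $\mathcal E$ be the event of survival at level $c$, and let $\alpha=\Pr(\mathcal E)$. Then*

$$\mathbb E[(Z_1-c)\mathbb 1_{\mathcal E}]\ge y,\qquad\text{equivalently}\qquad \mathbb E[(Z_1-\theta)\mathbb 1_{\mathcal E}]\ge y(1-\alpha).\tag{1}$$

*In particular, $\alpha>0$ and*

$$y(1-\alpha)\le\|(Z_1-\theta)^+\|_p\,\alpha^{1/q}.\tag{2}$$

*If $Z_1\in[0,1]$ and $c\ge0$, then $\alpha\ge y$.*

*Proof.* Let $\mu_K=\min_{1\le k\le K}\sum_{i\le k}(Z_i-c)$. Define $\mu'_K$ in the same way from $Z_2,Z_3,\dots$. For $K\ge2$, we have $\mu_K=Z_1-c-(\mu'_{K-1})^-$. Since $\mu_K\le\mu_{K-1}$,

$$\mathbb E\mu_K^+=y-\mathbb E\mu_{K-1}^-+\mathbb E\mu_K^-\ge y.$$

Also $\mu_K^+\le(Z_1-c)\mathbb 1\{\mu_K>0\}$, and the events $\{\mu_K>0\}$ decrease to $\mathcal E$. Dominated convergence gives (1). Hölder's inequality gives (2), and the last claim follows from $Z_1-c\le1$. ∎

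The second fact is a standard consequence of Wald's identity.

**Lemma 2.** *Let $\eta>0$, $c=\theta+\eta$, and $\tau=\min\{k:\bar Z_k<c\}$. Then $\ell=\mathbb E\tau$ is finite, and*

$$\eta(\ell-1)\le\|(\theta-Z_1)^+\|_p\,\ell^{1/p}.\tag{3}$$

*Proof.* Let $\tau'=\min(\tau,K)$. The sum of $Z_i-c$ over $i<\tau'$ is nonnegative, so Wald's identity gives

$$\eta\,\mathbb E\tau'\le\mathbb E[c-Z_{\tau'}]\le\eta+\mathbb E(\theta-Z_{\tau'})^+ .$$

For finite $p$, bound $((\theta-Z_{\tau'})^+)^p$ by $\sum_{i\le\tau'}((\theta-Z_i)^+)^p$. Jensen's inequality and Wald's identity then give

$$\mathbb E(\theta-Z_{\tau'})^+\le\|(\theta-Z_1)^+\|_p\,(\mathbb E\tau')^{1/p}.$$

For $p=\infty$ this is immediate. Letting $K\to\infty$ proves (3).

The case $p=\infty$ shows that $\ell<\infty$ when the stream is bounded below. In general, replace $Z_i$ by $\max(Z_i,-b)$, with $b$ so large that the mean remains below $c$. This can only increase $\tau$, so $\ell<\infty$. ∎

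From now on, $\alpha(c)$ is the probability that a stream of arm 1 survives at level $c$. We write $\ell_n(c)$ for the quantity $\ell$ of Lemma 2 for arm $n$.

### B. Logarithmic Regret under Finite Means

**Theorem 1.** *Fix any $c\in(\theta_1-\Delta_{\min},\theta_1)$. Let $C_n=\Delta_n\ell_n(c)$ for suboptimal arms and $C_n=0$ otherwise. For every schedule and every $T$, split DSEE satisfies*

$$R_T(\mathcal F)\le g(T)\sum_nC_n+\Big(\max_nC_n\Big)\sum_{t\le T,\ t\notin\mathcal A(T)}(1-\alpha(c))^{g(t)}.\tag{4}$$

*In particular:*

- *If $g(t)=\lfloor w\log t\rfloor+1$ and $w\log\frac1{1-\alpha(c)}>1$, then $R_T=O(\log T)$.*
- *If $g(t)/\log t\to\infty$, then $R_T=O(g(T))$ on every instance with finite means.*

*Proof.* Call a slot a *start* if it plays an account of a suboptimal arm, and that account is either new or has mean below $c$. Assign each play of such an account to its most recent start.

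At a start, the sum of $(\text{reward}-c)$ already in the account is at most zero. Apply Lemma 2 to the unread part of its stream. After $\tau$ plays of the account, including the start, the sum is negative. Its next play would then be another start. Hence at most $\tau$ plays are assigned to the start.

Whether a slot is a start on arm $n$ is determined by the history, and the unread stream is independent of the history. Each start on arm $n$ therefore contributes at most $C_n$ to the expected regret.

Exploration produces at most $g(T)$ starts per arm. An exploitation slot $t$ can be a start only if all $g(t)$ accounts of arm 1 have mean below $c$. In that case none of their streams survives at level $c$, which has probability $(1-\alpha(c))^{g(t)}$. This proves (4). Since $\alpha(c)>0$, the last sum in (4) is bounded under either of the two conditions. ∎

For example, let the rewards lie in $[0,1]$ and let $\Delta_{\min}\ge\Delta$. Take $c=\theta_1-\Delta/2$. Lemma 1 gives $\alpha(c)\ge\Delta/2$. Inequality (3) with $p=\infty$ gives $(c-\theta_n)\ell_n(c)\le c\le1$, so $C_n\le2$. With $w=4/\Delta$, we obtain

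$$R_T\le\frac{8(N-1)}{\Delta}\log T+2N.$$

### C. The Minimum Cardinality of the Exploration Sequence

A lower bound on the cardinality needs some restriction on exploitation slots, since otherwise they could be used for arbitrary exploration. A weak restriction suffices.

**Definition 1.** A DSEE policy is *proper* if it never exploits an arm whose observations are all smaller than every observation of some other arm.

Split DSEE is proper. So is any policy that ranks arms by a statistic lying between the smallest and largest observation. Examples are the sample mean, a trimmed mean, and a median of means.

**Definition 2.** A *noise class* is a nonempty set $\mathcal C$ of zero-mean distributions that is closed under conditioning. That is, if $\xi$ has its law in $\mathcal C$, then so does $\mathbb E[\xi\mid\mathcal G]$ for every $\sigma$-field $\mathcal G$.

A bound on the range defines a noise class. By Jensen's inequality, so does a bound on a moment or on the moment-generating function. Every noise class contains the point mass at zero.

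For $y>0$ and $v\in(0,1)$, let $Q_{y,v}$ be the zero-mean law with mass $1-v$ at $-y$ and mass $v$ at $y(1-v)/v$. Given $\mathcal C$ and $\Delta>0$, define

$$v^*=\inf\{v:\ Q_{y,v}\in\mathcal C\text{ for some }y>\Delta\},\qquad w^*=\Big(\log\frac1{1-v^*}\Big)^{-1}\in[0,\infty],$$

where $\inf\emptyset=1$.

The following lemma applies to arbitrary policies.

**Lemma 3.** *Suppose that under $\mathcal F$ every arm pays a constant no larger than $a$, and arm $n$ pays $0$. Form $\mathcal F'$ by letting arm $n$ pay $y/v$ with probability $v$ and $0$ otherwise, where $y>a$. If a policy plays arm $n$ at most $m\le T$ times in expectation under $\mathcal F$, then*

$$R_T(\mathcal F')\ge(y-a)(T-m)(1-v)^m.$$

*Proof.* Fix the internal randomness of the policy, and let $K$ be the number of plays of arm $n$ under $\mathcal F$. Under $\mathcal F'$, the first $K$ rewards of that arm are zero with probability $(1-v)^K$. On this event the two runs coincide, and $T-K$ slots go to arms with gap at least $y-a$. The function $K\mapsto(T-K)(1-v)^K$ is convex and decreasing on $[0,T]$, so Jensen's inequality completes the proof. ∎

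**Theorem 2.** *Let $g(t)=\lfloor w\log t\rfloor+1$. Consider the instances with $\Delta_{\min}>\Delta$ in which each $X_n-\theta_n$ has its law in $\mathcal C$.*

*(a) If $w>w^*$, split DSEE has regret $O(\log T)$ on every such instance.*

*(b) If $w<w^*$, there are such an instance and a $\delta>0$ for which every proper DSEE policy has regret $\Omega(T^\delta)$.*

*Proof.* (a) Choose $y\in(\Delta,\Delta_{\min})$ and put $c=\theta_1-y$. By Theorem 1, it suffices to show that $\alpha=\alpha(c)\ge v^*$. We may assume $\alpha<1$.

Condition the first centered reward $Z_1-\theta_1$ of a stream of arm 1 on the indicator of its survival event $\mathcal E$. The result has law $Q_{y',\alpha}$, where by (1)

$$y'=\frac{\mathbb E[(Z_1-\theta_1)\mathbb 1_{\mathcal E}]}{1-\alpha}\ge y>\Delta.$$

This law belongs to $\mathcal C$. Hence $\alpha\ge v^*$.

(b) Choose $Q_{y,v}\in\mathcal C$ with $y>\Delta$ and $\delta=1-w\log\frac1{1-v}>0$. Fix $a\in(0,y-\Delta)$. When arm 1 pays $0$ and all other arms pay $a$, a proper policy plays arm 1 at most $g(T)$ times. The instance $\mathcal F'$ of Lemma 3 is of the required kind, and for large $T$,

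$$R_T(\mathcal F')\ge(y-a)(T-g(T))(1-v)^{g(T)}=\Omega(T^\delta).\qquad∎$$

Part (b) only says that the schedule must be dense enough to see a rare reward once. Part (a) says that no other feature of the noise requires additional exploration slots. Its proof uses the noise class only for the best arm.

The table gives the threshold in three cases, with asymptotics as $\Delta\to0$.

| Noise class | Threshold $w^*$ | Order of $w$ in [1] |
|---|---|---|
| Range at most $B$, with $B>\Delta$ | $1/\log\frac B{B-\Delta}\sim B/\Delta$ | $\Delta^{-2}$ |
| $\mathbb Ee^{u\xi}\le e^{\zeta u^2/2}$ for $\lvert u\rvert\le u_0$ | $O(\Delta^{-1}\log\Delta^{-1})$ | $\Delta^{-2}$ |
| $\mathbb E\lvert\xi\rvert^p\le\sigma^p$ | $\sim(\sigma/\Delta)^q$ | $\Delta^{-\max(q,2)}$, with truncation |

The first row holds because $Q_{y,v}$ has range $y/v$. The second follows from $v\,e^{u_0y(1-v)/v}\le e^{\zeta u_0^2/2}$ and $w^*\le1/v^*$. The third holds because the $p$th absolute moment of $Q_{y,v}$ is $y^p[(1-v)+(1-v)^pv^{1-p}]$.

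### D. Worst-Case Regret with No Knowledge of the Scale

#### 1) The Optimal Order

Define the *floor* of an account as the infimum of the running means of its entire stream. Let $L(t)$ be the largest floor among the accounts of arm 1 opened before time $t$. Let $Y_j$ be the last reward entered in account $j$ by time $T$.

**Lemma 4.** *On every sample path,*

$$\sum_{t=1}^TX(t)\ge\sum_{t\le T,\ t\notin\mathcal A(T)}L(t)+\sum_jY_j.$$

*Proof.* An account exploited at time $t$ has mean at least $L(t)$, and $L$ is nondecreasing. Suppose that account $j$ is played at times $s_1<\dots<s_k$. Only $s_1$ is an exploration slot. If $k\ge2$, its selection at time $s_k$ shows that its first $k-1$ rewards sum to at least

$$(k-1)L(s_k)\ge\sum_{i=2}^kL(s_i).$$

Add $Y_j$ and sum over all accounts. ∎

**Theorem 3.** *If $g(t)\ge2$ for all $t$, split DSEE satisfies, for every $p\in(1,\infty]$,*

$$R_T(\mathcal F)\le\Lambda+\|(X_1-\theta_1)^+\|_p\sum_{t=1}^T\frac{g(t)^{1/p}}{g(t)-1},\tag{5}$$

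*where*

$$\Lambda=g(T)\sum_n\Delta_n+\sigma_p\,(Ng(T))^{1/q}\,T^{1/p}.$$

*If all rewards are at least $a$, one may instead take $\Lambda=(\theta_1-a)Ng(T)$.*

*Proof.* By Lemma 4,

$$R_T\le\mathbb E\sum_j(\theta_1-Y_j)+\sum_{t\le T,\ t\notin\mathcal A(T)}\mathbb E[\theta_1-L(t)].\tag{6}$$

There are at most $Ng(T)$ accounts, which gives the second choice of $\Lambda$.

For the first choice, let $n_j$ be the arm of account $j$, and write $\theta_1-Y_j=\Delta_{n_j}+(\theta_{n_j}-Y_j)$. The $Y_j$ come from distinct slots. For finite $p$, the Hölder and Jensen inequalities give

$$\mathbb E\sum_j|Y_j-\theta_{n_j}|\le(Ng(T))^{1/q}\Big(\mathbb E\sum_{t=1}^T|X(t)-\theta_{a_t}|^p\Big)^{1/p}\le\sigma_p(Ng(T))^{1/q}T^{1/p}.$$

For $p=\infty$, the final bound is immediate.

It remains to bound the second sum in (6). Let $s=\|(X_1-\theta_1)^+\|_p$, which we may assume is positive and finite. Put $\psi(v)=sv^{1/q}/(1-v)$. By (2), a floor is at least $\theta_1-y$ with probability at least $\psi^{-1}(y)$. Its deficit from $\theta_1$ is therefore stochastically dominated by $\psi(U)$, with $U$ uniform on $(0,1)$. This step is a form of the Blackwell–Dubins maximal bound [18].

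At an exploitation slot there are $g=g(t)$ independent floors of arm 1. Hence

$$\mathbb E[\theta_1-L(t)]\le\int_0^1\psi(v)\,g(1-v)^{g-1}dv=\frac{sg}{g-1}\int_0^1v^{1/q}(g-1)(1-v)^{g-2}dv\le\frac{s\,g^{1/p}}{g-1}.$$

The last step is Jensen's inequality, since the density $(g-1)(1-v)^{g-2}$ has mean $1/g$. ∎

**Corollary 1.** *Let all rewards lie in an unknown interval of length $B$. The schedule $g\equiv\lceil\sqrt{T/N}\rceil+1$ gives*

$$R_T\le B(\sqrt{NT}+2N).$$

*The schedule $g(t)=\lceil\sqrt{2t/N}\rceil+1$ gives $R_T\le B(\sqrt{2NT}+2N)$ for all $T$.*

*Proof.* If the interval is $[a,a+B]$, then (5) with $p=\infty$ gives

$$R_T\le(\theta_1-a)Ng(T)+(a+B-\theta_1)\sum_{t\le T}\frac1{g(t)-1}.$$

The two coefficients sum to $B$. For the first schedule, both $Ng(T)$ and the sum are at most $\sqrt{NT}+2N$. For the second, both are at most $\sqrt{2NT}+2N$. ∎

The usual $T^{2/3}$ lower bound for nonadaptive exploration [4] does not apply here, because split DSEE learns from its exploitation rewards.

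Let $\mathcal F_0$ denote the noiseless instance in which arm 1 always pays $1$ and the other arms always pay $0$.

**Corollary 2.** *Let $1<p<\infty$, $T\ge2N$, and $\Gamma=N^{\frac{p-1}{2p-1}}T^{\frac p{2p-1}}$. With $g\equiv\lceil(T/N)^{p/(2p-1)}\rceil$, split DSEE satisfies*

$$R_T\le4\,\Gamma\max_n\|X_n\|_p$$

*on all instances with nonnegative rewards. No policy satisfies this bound on all such instances with a constant smaller than $1/16$ in place of $4$.*

*Proof.* Inequality (5) with $a=0$ gives $R_T\le\|X_1\|_p(Ng+2Tg^{-1/q})\le4\Gamma\|X_1\|_p$.

Conversely, suppose that a policy has $R_T\le K\max_n\|X_n\|_p$ on all such instances. Under $\mathcal F_0$, some arm paying $0$ is played at most $m=\max\{1,K/(N-1)\}$ times in expectation. If $m\ge T/2$, then $K\ge T/2\ge\Gamma/2$.

Otherwise, apply Lemma 3 with $v=1/(2m)$, so that $(1-v)^m\ge1/2$. The modified arm has $L^p$ norm $yv^{-1/q}$. Letting $y\to\infty$ gives $K\ge Tm^{-1/q}/8$. If $m=1$, then $K\ge\Gamma/8$. If $m>1$, then $m\le2K/N$. Thus $K^{1+1/q}\ge TN^{1/q}/16$, and $K\ge\Gamma/16$. ∎

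#### 2) The Optimal Leading Constant

We now allow heavy tails on both sides. Measure the scale of an instance by $\|\mathcal F\|_p=\max\{\sigma_p,\max_n\Delta_n\}$. The normalized worst-case regret of a policy $\pi$ is

$$W_p(\pi)=\sup_{0<\|\mathcal F\|_p<\infty}\frac{R_T^\pi(\mathcal F)}{\|\mathcal F\|_p}.$$

Let $\pi_m$ be split DSEE with $g\equiv m$. For $T\ge Nm$, its regret on $\mathcal F_0$ is $(N-1)m$. Let $\Pi_m$ be the set of all policies whose regret on $\mathcal F_0$ is at most $(N-1)m$. These policies may be adaptive and randomized, and they may know $p$ and $T$.

**Theorem 4.** *Let $m\to\infty$ and $Nm^2/T\to0$. For every fixed $p\in(1,\infty]$,*

$$W_p(\pi_m)\sim\inf_{\pi\in\Pi_m}W_p(\pi)\sim\frac{T}{(eqm)^{1/q}}.$$

*Proof. Lower bound.* Under $\mathcal F_0$, a policy in $\Pi_m$ plays some arm paying $0$ at most $m$ times in expectation. Apply Lemma 3 with $a=1$ and $v=1/(qm)$. The resulting instance has $\|\mathcal F'\|_p=(1+o(1))\,yv^{-1/q}$, uniformly in $y>1$. Letting $y\to\infty$, we obtain

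$$W_p(\pi)\ge(1-o(1))\,v^{1/q}(T-m)(1-v)^m=(1-o(1))\,T(eqm)^{-1/q}.$$

*Upper bound.* If $\sigma_p=0$, exploitation incurs no regret, so assume $\sigma_p>0$. Fix $\epsilon\in(0,1)$ and put

$$\rho=\sigma_p\,(eq(m-1))^{-1/q}\le\sigma_p.$$

By (2), for every $y>0$,

$$y\,(1-\alpha(\theta_1-y))^m\le\sigma_p\max_{v\ge0}v^{1/q}e^{-(m-1)v}=\rho.\tag{7}$$

Consider an auxiliary process that applies the exploitation rule forever to the accounts of arms $2,\dots,N$ alone. At its $k$th step, let $J_k$ be the mean of the selected account and $D_k$ the gap of its arm. Put $H_k=\min_{i\le k}J_i$. This process is independent of the streams of arm 1.

All accounts are opened before exploitation begins, and ties are broken in a fixed order. The exploitation plays of $\pi_m$ on arms $2,\dots,N$ therefore form an initial segment of the auxiliary process.

If $\pi_m$ executes step $k$, then no account of arm 1 survives at level $H_k$. Indeed, such an account would have been preferred at the step attaining the minimum. The exploitation regret is thus at most

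$$\mathbb E\sum_{k=1}^TD_k\,(1-\alpha(H_k))^m.\tag{8}$$

We divide the terms of (8) into three groups.

- If $D_k\le\rho$, the term is at most $\rho$.
- If $D_k>\rho$ and $H_k<\theta_1-(1-\epsilon)D_k$, the term is at most $\rho/(1-\epsilon)$. This follows from (7), because $\alpha$ is nonincreasing.
- Otherwise, the selected account belongs to an arm $n$ with $\Delta_n>\rho$, and $H_k\ge\theta_n+\epsilon\Delta_n$. We bound the term by $\Delta_n$.

In the third group, every running mean of the selected account so far appears among $J_1,\dots,J_k$. All of them are therefore at least $\theta_n+\epsilon\Delta_n$. The expected number of such steps for one account is at most $x=\ell_n(\theta_n+\epsilon\Delta_n)-1$. By (3),

$$\epsilon\Delta_nx\le\sigma_p(1+x)^{1/p}.$$

If $x\le1$, this gives $\Delta_nx\le2\sigma_p/\epsilon$. If $x>1$, it gives $x\le(2\sigma_p/(\epsilon\Delta_n))^q$. Since $\rho\le\sigma_p$ and $\rho<\Delta_n$, in both cases

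$$\Delta_nx\le\rho\Big(\frac{2\sigma_p}{\epsilon\rho}\Big)^q\le\rho\,eq\,(2/\epsilon)^q\,m.$$

Summing over at most $Nm$ accounts and adding the exploration regret gives

$$R_T\le m\sum_n\Delta_n+\frac{\sigma_p}{(eq(m-1))^{1/q}}\Big(\frac T{1-\epsilon}+eq\,(2/\epsilon)^qNm^2\Big).$$

Divide by $\|\mathcal F\|_p$. The first term is then at most $Nm=o(T/m)=o(Tm^{-1/q})$. Take the limit in the theorem, and then let $\epsilon\to0$. ∎

If also $m/\log T\to\infty$, then (4) shows that $\pi_m$ has regret $O(m)$ on every fixed instance with finite means. Its competitors in Theorem 4 were required to achieve this only on $\mathcal F_0$.

## IV. Variations of DSEE

### A. Random Exploration and Arbitrary Competing Arms

Lemma 4 uses no property of the schedule and no assumption on arms $2,\dots,N$. Define *split $\epsilon$-greedy* as follows. At time $t$, independently with probability $\epsilon_t=\min\{1,\sqrt{N/t}\}$, it opens an account for a uniformly chosen arm. Otherwise it exploits as in Fig. 1.

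**Theorem 5.** *Let all rewards lie in an unknown interval of length $B$. Suppose that arm 1 is i.i.d. with mean $\theta_1$. The rewards of the other arms may depend arbitrarily on the past. Then split $\epsilon$-greedy satisfies, for every $T$,*

$$T\theta_1-\mathbb E\sum_{t=1}^TX(t)\le4B\sqrt{NT}.$$

*Proof.* Normalize the interval to $[0,1]$, and set $L(t)=0$ while arm 1 has no account. Lemma 4 still holds. The expected number of accounts is $\sum_{t\le T}\epsilon_t\le2\sqrt{NT}$, and each account has $\theta_1-Y_j\le1$.

Only slots $t>N$ can exploit. For these slots and for $0<y\le\theta_1$, Lemma 1 gives

$$\Pr(\theta_1-L(t)>y)\le\prod_{s<t}\Big(1-\frac{y\epsilon_s}N\Big)\le\exp\Big(-y\sqrt{(t-1)/N}\Big).$$

For $y>\theta_1$ the probability is zero. Hence $\mathbb E(\theta_1-L(t))^+\le\sqrt{N/(t-1)}$, and these terms sum to at most $2\sqrt{NT}$. ∎

### B. Pooled Sample Means

The final theorem shows that the gains above cannot be obtained by a sharper analysis of the pooled rules.

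**Theorem 6.** *Let $N=2$. Consider DSEE with one sample mean per arm, computed either from exploration observations or from all observations.*

*(a) For every schedule, the worst-case regret over rewards in $[-1,1]$ is $\Omega(T^{2/3})$.*

*(b) Let $g(t)=\lfloor w\log t\rfloor+1$ and $\Delta\in(0,1)$. If $2w\log\frac1{1-\Delta^2}<1$, the regret grows polynomially on an instance with rewards in $[-1,1]$ and gap $\Delta$.*

*(c) For every $\gamma>1$, there is an instance with finite moments of all orders below $\gamma$ on which every schedule has regret $\Omega(T^{1/\gamma})$.*

*Proof.* Let arm 2 always pay $0$, and let $\theta_1>0$. Let $S_k$ be the sum of the first $k$ rewards entered in the sample mean of arm 1. Let $m$ be the number of exploration plays of arm 1 by time $T$. Define

$$\mathcal B_i=\{S_k<0\text{ for all }i\le k\le2i\},\qquad\beta=\min_{1\le i\le m}\Pr(\mathcal B_i).$$

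We claim that both rules satisfy

$$R_T\ge\theta_1\max\{m-1,\ (T-2m)\beta\}.\tag{9}$$

The first bound counts the exploration plays of arm 2. If only exploration observations are used, each exploitation slot goes to arm 2 with probability at least $\beta$, and there are at least $T-2m$ such slots. If all observations are used, then on $\mathcal B_m$ arm 1 receives only exploration plays once it has $m$ samples. It is then played at most $2m$ times. This proves (9).

For (a) and (b), let arm 1 pay $\pm1$ with mean $\Delta$. For a fair walk, $\Pr_0(\mathcal B_i)$ is positive for each $i$ and has a positive limit by Donsker's theorem. It is therefore at least an absolute constant $c_0>0$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of the first $2i$ rewards, gives

$$\Pr\nolimits_0(\mathcal B_i)^2\le\Pr(\mathcal B_i)\,(1-\Delta^2)^{-2i}.$$

Thus $\beta\ge c_0^2(1-\Delta^2)^{2m}$, and (9) proves (b).

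For (a), if $m\ge T^{2/3}$, use the instance in which arm 1 always pays $1$. Otherwise take $\Delta=1/(2\sqrt m)$. Then $\beta\ge c_0^2/2$, and (9) gives $R_T=\Omega(T/\sqrt m)=\Omega(T^{2/3})$.

For (c), choose $X_1\le1$ with positive mean and $\Pr(X_1\le-x)=\kappa x^{-\gamma}$ for $x\ge1$. This is possible for small $\kappa>0$. The event $\mathcal B_i$ occurs whenever one of the first $i$ rewards is at most $-2i$. Hence $\beta=\Omega(m^{1-\gamma})$. Inequality (9) now gives $\Omega(T^{1/\gamma})$, by its first term if $m\ge T^{1/\gamma}$ and by its second otherwise. ∎

## V. Conclusion

A fixed exploration schedule and greedy choice among plain sample means suffice for optimal regret, provided that each exploration sample starts its own average. This change gives the exact minimum exploration constant for every noise class. It also gives the order $\sqrt{NT}$ for bounded rewards and the exact tradeoff under an unknown scale when $1\ll m\ll\sqrt{T/N}$.

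Two limitations remain. The policy stores one account per exploration slot, and we do not know whether a bounded number per arm would suffice. Also, each account of a bad arm must discover rare large losses for itself. For this reason, our bounds for two-sided heavy tails match the lower bound only up to about $\sqrt{T/N}$ exploration rounds.
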